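\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}

\title{A Short Proof of Collisionless Formation Control for Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Choi, Kalise and Peters on strings of agents on the line with singular nearest-neighbour alignment and a decentralized feedback. If the singularity has exponent $\alpha\ge1$, consecutive agents that start apart never collide. Under a condition on the initial energy the string also flocks, and if in addition the gaps stay bounded away from zero, it reaches the prescribed formation exponentially fast. The proof uses the energy balance and one scalar identity per link, obtained by summing the equations from one end of the string. Under the same hypotheses on the data, it also shows that the assumption on the gaps holds exactly when the target has positive gaps and orders consecutive agents as the initial configuration does.
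\end{abstract}

\section{Introduction}
A controller for a multi-agent system such as a vehicle platoon should keep the agents apart, equalize their velocities, and bring them to a chosen spacing. The Cucker--Smale model \cite{cs} addresses the second task. Singular communication weights \cite{ccmp} and a decentralized feedback \cite{ckpp} have been added to it to address the other two.

Choi, Kalise and Peters \cite{ckp} combined these ingredients for a string on the real line in which only consecutive agents interact. Their main result has three parts: collision avoidance (Theorems 1 and 2), flocking under an energy condition (Theorem 4), and exponential convergence to the formation when, moreover, the gaps are assumed to be bounded below for all time (Proposition 1). We use the numbering of the arXiv version. For the first part they give two arguments. One locates the first colliding pair of an ordered string with $\alpha\ge1$. The other allows any ordering and estimates a singular functional, separately for $\alpha=2$ and $\alpha>2$. For the last part they add an indefinite cross term to the energy. Its derivative couples adjacent links, and this calls for an auxiliary inequality of Young type. That argument develops the one in \cite[Proposition 6.2]{ckpp}, where the alignment is all-to-all, separation is also assumed, and no rate is given.

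The purpose of this paper is to derive the result from the energy balance and a single identity. Let $r_i$ be the gap in the $i$-th link, $q_i$ its deviation from the target, and $p_i$ the signed momentum of the first $i$ agents relative to the centre of mass. Then
\[
\frac{d}{dt}\bigl(p_i+\Psi(r_i)\bigr)=-\phi(q_i^2)\,q_i ,
\]
where $\Psi$ is a primitive of the singular weight and $\phi$ is the control weight. The right side contains neither the singularity nor any other link. Integrating the identity excludes collisions for all $\alpha\ge1$ and all orderings at once. Adding the squares of the quantities $p_i+\Psi(r_i)$, centred at the target, to a multiple of the energy gives a Lyapunov function that is visibly nonnegative. Its derivative is computed link by link, with no auxiliary inequality. The same function bounds the gaps from below, so the a priori assumption of \cite{ckp} becomes an equivalent condition on the data. Apart from calculus, we use only the Cauchy--Lipschitz theorem and its continuation criterion.

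The ideas behind this argument have a history. The primitive of the weight is used in the flocking proof of Ha and Liu \cite{hl} and in the first-order reduction of the Cucker--Smale model on the line \cite{hpz,zz}. For the first link, the identity above already occurs in the proof of \cite[Theorem 1]{ckp}, and for two agents it is Li\'enard's classical change of variables. Summing the momenta is the discrete form of a device from one-dimensional viscous gas dynamics and viscoelasticity \cite{ks,ab,as}, in particular of Pego's transformation \cite{pego}. Lyapunov functionals that add to the energy the square of a variable whose equation has no viscous term are used for compressible flows, for instance in \cite{kk}. For collision avoidance in any dimension, see \cite{ccmp,ckpp,byeon} for all-to-all alignment and \cite{jkls} for the uncontrolled model on several classes of graphs. We know of no earlier proof of the theorem for the controlled string other than that of \cite{ckp}.

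Section \ref{s:model} describes the model and derives the two identities. Section \ref{s:exist} treats collision avoidance and Section \ref{s:flock} flocking. The formation result is proved in Section \ref{s:form}.

\section{The model and preliminary identities}\label{s:model}
Fix $N\ge2$, barrier widths $\delta_i\ge0$ and target displacements $z_i\in\RR$, for $i=1,\dots,N-1$. The positions $x_i\in\RR$ and velocities $v_i\in\RR$ obey
\begin{equation}\label{sys}
\dot x_i=v_i,\qquad \dot v_i=I_i+u_i,\qquad (x_i,v_i)(0)=(x_i^0,v_i^0),\qquad i=1,\dots,N,
\end{equation}
with alignment force and feedback
\begin{align*}
I_i&=\psi(|x_{i-1}-x_i|-\delta_{i-1})(v_{i-1}-v_i)-\psi(|x_i-x_{i+1}|-\delta_i)(v_i-v_{i+1}),\\
u_i&=\phi(|x_{i-1}-x_i-z_{i-1}|^2)(x_{i-1}-x_i-z_{i-1})-\phi(|x_i-x_{i+1}-z_i|^2)(x_i-x_{i+1}-z_i).
\end{align*}
Terms that refer to an agent $0$ or $N+1$ are omitted. The weights are
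\[
\psi(r)=r^{-\alpha},\qquad \phi(r)=(1+r)^{-\beta},\qquad \alpha,\beta>0,
\]
and we put $\Psi(r):=\int_1^r\psi(s)\,ds$. Throughout, consecutive agents start apart:
\begin{equation}\label{init}
|x_i^0-x_{i+1}^0|>\delta_i,\qquad i=1,\dots,N-1.
\end{equation}

Let $\sigma_i\in\{-1,1\}$ be the sign of $x_i^0-x_{i+1}^0$, and let $v_c:=\frac1N\sum_{j=1}^N v_j$. To the $i$-th link we attach its gap, target gap, error and partial momentum:
\[
r_i:=\sigma_i(x_i-x_{i+1})-\delta_i,\quad\
\bar r_i:=\sigma_iz_i-\delta_i,\quad\
q_i:=r_i-\bar r_i,\quad\
p_i:=\sigma_i\sum_{j=1}^i(v_j-v_c).
\]
Thus $q_i=\sigma_i(x_i-x_{i+1}-z_i)$ and $\dot q_i=\dot r_i=\sigma_i(v_i-v_{i+1})$. The initial state lies in the open set
\[
\Omega:=\{(x,v)\in\RR^{2N}: r_i>0\text{ for all }i\}.
\]
On $\Omega$ we have $r_i=|x_i-x_{i+1}|-\delta_i$, and the vector field of \eqref{sys} is smooth. A collision is the vanishing of some $r_i$.

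From now on $\sum_i$ denotes a sum over the links $i=1,\dots,N-1$. As in \cite{ckp}, the energy $E:=E_1+E_2$ and the dissipation $D$ are given by
\begin{gather*}
E_1:=\frac1{4N}\sum_{j,l=1}^N(v_j-v_l)^2=\frac12\sum_{j=1}^N(v_j-v_c)^2,\\
E_2:=\frac12\sum_i\int_0^{q_i^2}\phi(s)\,ds,\qquad D:=\sum_i\psi(r_i)\,\dot r_i^2 .
\end{gather*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
(v_j-v_l)^2\le4E_1,\qquad p_i^2\le2NE_1,\qquad E_1\le N^2\sum_i\dot r_i^2,
\end{equation}
the last bound because each $v_j-v_l$ is a sum of terms $\pm\dot r_i$ over distinct links.

\begin{lemma}\label{lem}
Along a solution of \eqref{sys} in $\Omega$, the mean velocity $v_c$ is constant, $\dot E=-D$, and
\begin{equation}\label{key}
\frac{d}{dt}\bigl(p_i+\Psi(r_i)\bigr)=-\phi(q_i^2)\,q_i,\qquad i=1,\dots,N-1.
\end{equation}
In particular, the velocities and the $p_i$ are bounded independently of time.
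\end{lemma}

\begin{proof}
Put $F_i:=\sigma_i\bigl(\psi(r_i)\dot r_i+\phi(q_i^2)q_i\bigr)$ and $F_0=F_N:=0$. Then \eqref{sys} reads $\dot v_j=F_{j-1}-F_j$. Summing over all $j$ gives $\dot v_c=0$. Summing over $j\le i$ then gives $\dot p_i=-\sigma_iF_i$, which is \eqref{key}. Summation by parts gives
\[
\dot E_1=\sum_{j=1}^N(v_j-v_c)(F_{j-1}-F_j)=-\sum_i\sigma_iF_i\,\dot r_i=-D-\dot E_2 .
\]
The last assertion follows from $E_1\le E\le E(0)$.
\end{proof}

\section{Global existence of collisionless solutions}\label{s:exist}
The following statement contains Theorems 1 and 2 of \cite{ckp}.

\begin{theorem}\label{t:exist}
Let $\alpha\ge1$ and assume \eqref{init}. Then \eqref{sys} has a unique smooth solution on $[0,\infty)$, and
\[
\sigma_i\bigl(x_i(t)-x_{i+1}(t)\bigr)>\delta_i\qquad\text{for all }t\ge0\text{ and }i=1,\dots,N-1.
\]
\end{theorem}

\begin{proof}
By the Cauchy--Lipschitz theorem there is a unique maximal solution in $\Omega$, defined on some $[0,T)$, and if $T<\infty$ it leaves every compact subset of $\Omega$. Suppose $T<\infty$. The velocities are bounded, so the positions and the $q_i$ are bounded on $[0,T)$. By \eqref{key}, so is $p_i+\Psi(r_i)$, and hence so is $\Psi(r_i)$. Since $\alpha\ge1$, we have $\Psi(0^+)=-\infty$, and therefore $r_i$ is bounded away from zero. The solution thus stays in a compact subset of $\Omega$, a contradiction.
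\end{proof}

\begin{remark}
The collision example of \cite[Theorem 3]{ckp} also follows from \eqref{key}. Let $\alpha<1$, $N=2$ and $\bar r_1\le0$. Then $p_1=\dot r_1/2$ and $q_1>0$, so $\dot r_1/2+r_1^{1-\alpha}/(1-\alpha)$ decreases. If this quantity is initially nonpositive, then $\frac{d}{dt}r_1^\alpha\le-2\alpha/(1-\alpha)$, and the gap closes in finite time.
\end{remark}

\section{Time-asymptotic flocking}\label{s:flock}
Next comes Theorem 4 of \cite{ckp}. The bound on the positions is obtained from the energy, as it is there. For the velocities, a monotone quantity replaces the uniform continuity argument.

\begin{theorem}\label{t:flock}
Let $\alpha\ge1$, and assume \eqref{init} and
\begin{equation}\label{small}
2E(0)<\int_0^\infty\phi(s)\,ds,
\end{equation}
which is automatic if $\beta\le1$. Then
\[
\sup_{t\ge0}\max_{j,l}|x_j(t)-x_l(t)|<\infty\qquad\text{and}\qquad\lim_{t\to\infty}\max_{j,l}|v_j(t)-v_l(t)|=0 .
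\]
\end{theorem}

\begin{proof}
Choose $\rho>0$ with $\int_0^{\rho^2}\phi(s)\,ds\ge2E(0)$, and set $R:=\rho+\max_i|\bar r_i|$. From $E_2\le E(0)$ and \eqref{cs} we obtain in turn
\begin{equation}\label{conf}
|q_i|\le\rho,\qquad r_i\le R,\qquad E_1\le N^2R^\alpha D .
\end{equation}
The bound on the $r_i$ proves the first claim.

Since $q_i$ and $\dot r_i$ are bounded, $\dot E_1=-D-\sum_i\phi(q_i^2)q_i\dot r_i\le C$ for some constant $C>0$. Hence $\frac{d}{dt}E_1^2\le2CE_1\le KD$ with $K:=2CN^2R^\alpha$. The nonnegative functions $E$ and $E_1^2+KE$ are therefore both nonincreasing, so $E_1$ has a limit. The limit is zero, by \eqref{conf} and $\int_0^\infty D\,dt\le E(0)$. The second claim now follows from \eqref{cs}.
\end{proof}

\section{Exponential convergence to the prescribed formation}\label{s:form}
The main result of \cite{ckp}, Proposition 1, is the implication (a)$\Rightarrow$(c) below.

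\begin{theorem}\label{t:form}
Let $\alpha\ge1$, and assume \eqref{init} and \eqref{small}. The following are equivalent.
\begin{itemize}
\item[(a)] $\displaystyle\inf_{t\ge0}\min_i\bigl(|x_i(t)-x_{i+1}(t)|-\delta_i\bigr)>0$.
\item[(b)] $\sigma_iz_i>\delta_i$, that is, $\bar r_i>0$, for all $i=1,\dots,N-1$.
\item[(c)] There are $C,\lambda>0$, depending on the parameters and the initial data, such that
\[
\max_i|x_i(t)-x_{i+1}(t)-z_i|+\max_{j,l}|v_j(t)-v_l(t)|\le Ce^{-\lambda t}\qquad\text{for all }t\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $r_i\ge c>0$ for all time. If $\bar r_i\le0$, then $c\le q_i\le\rho$, so the derivative in \eqref{key} is at most $-c\,\phi(\rho^2)$. This is impossible, because $p_i+\Psi(r_i)$ is bounded below.

\medskip
(b)$\Rightarrow$(c). Since $\bar r_i>0$, we can define
\[
g_i:=\Psi(r_i)-\Psi(\bar r_i),\qquad y_i:=p_i+g_i .
\]
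By the mean value theorem, $q_i=\xi_i^\alpha g_i$ for some $\xi_i(t)$ with $\min\{r_i,\bar r_i\}\le\xi_i\le R$. Thus \eqref{key} says that $\dot y_i=-k_ig_i$, where $k_i:=\phi(q_i^2)\,\xi_i^\alpha\in(0,R^\alpha]$. As $p_i=y_i-g_i$, it follows that
\begin{equation}\label{square}
\frac{d}{dt}\,y_i^2=-2k_iy_ig_i=k_i\bigl(p_i^2-y_i^2-g_i^2\bigr).
\end{equation}
By \eqref{cs} and \eqref{conf}, there is a constant $\gamma>0$ with $E_1+\sum_ik_ip_i^2\le\gamma D$. Therefore
\begin{equation}\label{lyap}
V:=\gamma E+\sum_iy_i^2\qquad\text{satisfies}\qquad \dot V\le-E_1-\sum_ik_i\bigl(y_i^2+g_i^2\bigr).
\end{equation}

In particular $V\le V(0)$, so $g_i=y_i-p_i$ is bounded. Since $\Psi(0^+)=-\infty$, the gap $r_i$ is bounded away from zero, and then so are $\xi_i$ and $k_i\ge\phi(\rho^2)\xi_i^\alpha$. Moreover,
\[
2E_2\le\sum_iq_i^2\le R^{2\alpha}\sum_ig_i^2 .
\]
By \eqref{lyap}, each of $E_1$, $E_2$ and $\sum_iy_i^2$ is thus at most a constant times $-\dot V$. So $\dot V\le-2\lambda V$ for some $\lambda>0$, and $V(t)\le V(0)e^{-2\lambda t}$. This gives (c), because by \eqref{cs} both $|v_j-v_l|$ and $|q_i|\le R^\alpha(|y_i|+|p_i|)$ are at most a constant times $\sqrt V$.

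\medskip
(c)$\Rightarrow$(a). The right side of \eqref{key} is integrable on $[0,\infty)$. Hence $\Psi(r_i)$ is bounded, and $r_i$ is bounded away from zero.
\end{proof}

\begin{remark}
Condition (b) says that the target has positive gaps and orders each consecutive pair as the initial configuration does. For $x_1^0<\dots<x_N^0$ it reads $z_i<-\delta_i$, since the feedback steers $x_i-x_{i+1}$ to $z_i$. The need for a restriction of this kind is pointed out in \cite[Remark 6.3]{ckpp} and \cite[Remark 4]{ckp}. Up to the sign convention for $z_i$, the latter obtains (a) from the stronger, energy-dependent condition $\bar r_i>\rho$.
\end{remark}

\begin{remark}
Let $\alpha\ge1$ and assume \eqref{init} and (b), but not \eqref{small}. Identity \eqref{square} still holds with $k_i>0$, so $y_i^2$ decreases whenever it exceeds $2NE(0)$. This gives the explicit safety margin
\[
|\Psi(r_i(t))-\Psi(\bar r_i)|\le|\Psi(r_i(0))-\Psi(\bar r_i)|+2\sqrt{2NE(0)},\qquad t\ge0 .
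\]
If $\alpha=1$, then $\Psi=\log$, and this estimate also bounds $q_i$. Condition \eqref{small} was used for nothing else. So for $\alpha=1$, (b) implies (c) for every $\beta>0$ and every initial energy.
\end{remark}

\begin{remark}
The auxiliary inequality that the proof avoids, \cite[Lemma 2]{ckp}, asserts that the form $-\sum_{i=1}^{N-1}b_i|a_i|^2+\sum_{i=1}^{N-2}b_i\langle a_i,a_{i+1}\rangle$ is negative definite for positive weights $b_i$. As stated in the arXiv version, it needs a restriction on the weights: for $N=3$, $b=(5,1)$ and $a=(1,2)$ the form equals $1$. Theorem \ref{t:form} shows that the proposition deduced from it is nevertheless true as stated.
\end{remark}

\subsection*{Conclusions}
Collision avoidance, flocking and exponential pattern formation for the string of \cite{ckp} follow, under the hypotheses made there, from the energy balance and the link identity \eqref{key}. For $\alpha\ge1$ and data satisfying \eqref{init} and \eqref{small}, exponential convergence occurs exactly when $\sigma_iz_i>\delta_i$ for every link. The argument is one-dimensional, because it needs the alignment force in each link to be a time derivative. We have not tried to optimize the rate $\lambda$ or its dependence on $N$.

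\end{document}
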